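# The Exact Rank of the Embedded Data Matrix in the Algebraic Identification of Linear Hybrid Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebraic method of Vidal, Soatto and Sastry reads the number of modes of a switched ARX system from the rank of a polynomial embedding of the data. It assumes that the data are in general position, although successive samples of a trajectory share most of their entries. We remove this assumption by computing the rank, in each degree, for noise-free data from one trajectory with known orders. The answer depends only on how often each mode is visited. It holds for almost every input and every switching sequence, for all FIR systems with distinct modes, and for all ARX systems outside a proper algebraic set. For these systems, with $N$ modes and $m$ regressors, the rank test succeeds if and only if, for every $k\le N$, the $k$ least visited modes together supply at least $\binom{m+k}{k}-1$ samples. We also obtain persistence of excitation from conditions on the input and the switching alone, and we extend the rank formula to MIMO systems.

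## 1 Introduction

A linear hybrid system changes its dynamics from time to time, choosing among finitely many linear models. If the changes are not observed, each measurement satisfies one of several linear equations and we do not know which. The product of these equations is satisfied by every measurement. Vidal, Soatto and Sastry [18] used this fact to turn identification into polynomial interpolation: the number of models is the first degree at which an embedded data matrix has a one-dimensional null space, and the models are the factors of the null vector.

This paper asks when the data produced by the system actually have that property. Theorem 1 of [18] requires a total number of samples, a number of samples per mode, and general position. The experimenter, however, can choose only the input, and general position is a property of the resulting data.

Later work on the method has kept a hypothesis of this kind: [17] replaces factorization by differentiation; [8] treats unknown orders for sufficiently exciting data; [16, 15] prove exponential convergence of a recursive identifier under a persistence of excitation condition on the embedded data; [6] treats large noisy records; and [14] defines general position and shows that it is equivalent to the correctness of the null space. As noted in [9], such conditions constrain the switching only implicitly. A second line of work concerns other estimators: [1] and [9] prove uniqueness for nonconvex formulations from a number of samples linear in the dimension and quadratic in the number of modes, again under hypotheses on the regressors; [11] studies excitation when the switching is observed. For a single linear system, rank conditions follow from conditions on the input [19], and shortest experiments are known [3]. On the geometric side, [5] studies the Hilbert function of a whole subspace arrangement, [4] bounds that of points on lines in the plane, and the rank of *independently* chosen generic points on given subspaces follows from theorems of Rado and Lovász [12, 7]. To our knowledge, the rank along a switched trajectory has not been determined.

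We show that, under the assumptions listed in the abstract, one trajectory attains the largest rank that any points on the same hyperplanes, in the same numbers, could have. No dwell time is required, and no sample is discarded after a short initial transient. The resulting criterion is necessary and sufficient. The two counts in [18] are its first and last inequalities, and the intermediate ones cannot be omitted. The method still needs $\binom{m+N}{N}-1$ samples, more than [1, 9] need for uniqueness when $m$ and $N$ are large. We determine exactly which switching sequences let it succeed with that many samples, or with any other number.

Section 2 sets up the problem. Section 3 proves the rank formula for SISO systems and derives its consequences. Section 4 treats MIMO systems, and Section 5 gives examples.

## 2 Problem statement

We consider the switched ARX system

$$
y_t=\sum_{j=1}^{n}a_j(\lambda_t)\,y_{t-j}+\sum_{j=1}^{n_u}c_j(\lambda_t)\,u_{t-j}=\theta_{\lambda_t}^T\phi_t,\qquad t\ge0, \tag{1}
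$$

with known orders $n\ge0$ and $n_u\ge1$. The *mode*, or discrete state, $\lambda_t\in\{1,\dots,N\}$ is an arbitrary unobserved sequence. The regressor is

$$
\phi_t=(u_{t-n_u},\dots,u_{t-1},y_{t-n},\dots,y_{t-1})^T\in\mathbb R^m,\qquad m=n+n_u .
$$

The initial regressor $\phi_0$ is arbitrary, and $\Theta=(\theta_1,\dots,\theta_N)$ collects the model parameters. The case $n=0$ is called FIR. We assume $m\ge2$, since for $m=1$ the matrices below are scaled Vandermonde matrices.

As in [18], put $K=m+1$, $x_t=(\phi_t,-y_t)\in\mathbb R^K$ and $\ell_i=(\theta_i,1)$, so that $\ell_{\lambda_t}^Tx_t=0$. The polynomial $p_N(z)=\prod_{i=1}^N\ell_i^Tz$ vanishes at every sample. Let $\nu_d(z)$ be the vector of monomials of degree $d$ in $z\in\mathbb R^K$. We write

$$
M_d=\binom{m+d}{d},\qquad r_d=M_d-M_{d-1}=\binom{m-1+d}{d},
$$

with $M_d=r_d=0$ for $d<0$. Thus $\nu_d(z)$ has $M_d$ entries, and $r_d$ is nondecreasing in $d$.

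Let $\mathcal T\subset\{m,m+1,\dots\}$ be a finite set of sampling times. The first $m$ instants are excluded because a system started at rest cannot reach every regressor before time $m$. The *embedded data matrix* $L_d$ has rows $\nu_d(x_t)^T$, $t\in\mathcal T$. We identify its null vectors with the forms of degree $d$ that vanish on the samples. Its rank is unchanged by an invertible linear change of coordinates in $\mathbb R^K$, and by rescaling individual samples.

Let $T_i$ be the number of $t\in\mathcal T$ with $\lambda_t=i$. Let $\Sigma_k$ be the sum of the $k$ smallest of $T_1,\dots,T_N$, with $\Sigma_0=0$.

**Problem 1.** *Determine $\operatorname{rank}L_d$ from the switching sequence, and decide when*

$$
N=\min\{d\ge1:\operatorname{rank}L_d=M_d-1\}. \tag{2}
$$

The difficulty is that $T$ consecutive samples have only $T+m-1$ degrees of freedom, whereas $T$ independent points on the hyperplanes have $Tm$. The samples could therefore lie in the exceptional set of any statement about generic points. Example 2 shows that this does occur.

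## 3 Identification of SISO linear hybrid systems

Section 3.1 states the rank formula. Section 3.2 solves an auxiliary interpolation problem in which every coordinate but one is prescribed. Section 3.3 obtains that problem as a limit of trajectories and completes the proof. Sections 3.4 and 3.5 apply the formula to identification and to persistence of excitation.

### 3.1 The rank formula

For a finite set of times $A$ and a set of modes $S$, let $o_A(S)$ be the number of $t\in A$ with $\lambda_t\notin S$. Define

$$
R_d(A)=\min_{S\subset\{1,\dots,N\}}\big\{M_d-M_{d-|S|}+o_A(S)\big\}. \tag{3}
$$

The multiples of $\prod_{i\in S}\ell_i^Tz$ of degree $d$ form a space of dimension $M_{d-|S|}$, and they vanish on all samples whose mode is in $S$. The corresponding rows of $L_d$ thus have rank at most $M_d-M_{d-|S|}$. Each other row adds at most one. Hence

$$
\operatorname{rank}L_d\le R_d(\mathcal T) \tag{4}
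$$

for any points on the hyperplanes. Our main result is that trajectories attain this bound.

**Theorem 1 (Rank of the embedded data matrix).** *Fix $n$, $n_u$, $N$ and a degree $\bar d\ge1$. There is a proper algebraic subset $\mathcal E\subset(\mathbb R^m)^N$ with the following property. Let $\Theta\notin\mathcal E$, and fix any initial regressor $\phi_0$ and any horizon $t_f$. Then for almost every input $(u_0,\dots,u_{t_f-1})$,*

$$
\boxed{\ \operatorname{rank}L_d=R_d(\mathcal T)=\min_{0\le j\le N}\big\{M_d-M_{d-j}+\Sigma_{N-j}\big\}\ } \tag{5}
$$

*holds simultaneously for all switching sequences, all $\mathcal T\subset\{m,\dots,t_f\}$ and all $1\le d\le\bar d$. If $n=0$, the conclusion holds in every degree whenever $\theta_1,\dots,\theta_N$ are distinct.*

The second equality in (5) follows by taking for $S$ the $j$ most visited modes.

**Remark 1.** The null set of inputs does not depend on the switching sequence. If the input is drawn from a density, then (5) holds with probability one under any switching mechanism. The switching may be Markov, state dependent, or chosen with knowledge of the entire input.

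### 3.2 Interpolation at points with exponential coordinates

Fix a degree $d\ge1$, a switching sequence, and distinct real numbers $g_1,\dots,g_N$. We work over the field $\mathbb K=\mathbb R(\epsilon)$. Let $v$ denote the order of vanishing at $\epsilon=0$, with $v(0)=\infty$.

**Counting zeros.** The first lemma is a Newton polygon count, carried out for all modes at once.

**Lemma 1.** *Let $\mu_1<\dots<\mu_J$ and $\kappa_1\ge\dots\ge\kappa_J\ge1$ be integers, and let $\psi_l\in\mathbb K[g]$ have degree less than $\kappa_l$. Let $B$ be a set of times such that, for each $t\in B$, the sum*

$$
\sum_{l=1}^J\psi_l(g_{\lambda_t})\,\epsilon^{\mu_lt}
$$

*is zero but has a nonzero term. Then $|B|\le2\sum_l\kappa_l-J-1$.*

*Proof.* For $\psi_l\ne0$, let $b_l$ be the least order of a coefficient of $\psi_l$. Then $v(\psi_l(g_i))\ge b_l$ for all $i$. Call mode $i$ *raised at $l$* if this inequality is strict. Setting $\epsilon=0$ in $\epsilon^{-b_l}\psi_l$ gives a nonzero real polynomial of degree less than $\kappa_l$, which vanishes at $g_i$ for each raised mode $i$. So at most $\kappa_l-1$ modes are raised at $l$.

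Put $V_t(l)=v(\psi_l(g_{\lambda_t}))+\mu_lt$. For $t\in B$, the minimum of $V_t$ is finite. It is attained at least twice, because the sum is zero. Let $B_l$ be the set of $t\in B$ for which $l$ is the smallest minimizer. Then $B_J$ is empty, and it suffices to show that $|B_l|\le2\kappa_l-1$.

The times in $B_l$ have distinct modes. Indeed, suppose that $t<t'$ in $B_l$ have the same mode, and let $k>l$ be another minimizer at $t'$. Then

$$
V_t(k)-V_t(l)=-(\mu_k-\mu_l)(t'-t)<0,
$$

a contradiction. Consequently, at most $\kappa_l-1$ times in $B_l$ have a mode raised at $l$.

Among the remaining times in $B_l$, if there are any, let $t^*$ be the latest. Let $k>l$ be another minimizer at $t^*$. Then

$$
b_k+\mu_kt^*\le V_{t^*}(k)=V_{t^*}(l)=b_l+\mu_lt^* .
$$

Since $\mu_k>\mu_l$, every remaining time $t<t^*$ satisfies

$$
b_k+\mu_kt<b_l+\mu_lt=V_t(l)\le V_t(k).
$$

Its mode is therefore raised at $k$, so there are at most $\kappa_k-1$ such times. Altogether,

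$$
|B_l|\le(\kappa_l-1)+1+(\kappa_k-1)\le2\kappa_l-1. \qquad\square
$$

**An approximate rank bound.** For $j=1,\dots,m-2$, put $\omega_j=(d+1)^m+(d+1)^{j-1}$. Give the monomial $\zeta^\alpha$ in the variables $\zeta_1,\dots,\zeta_{m-2}$ the weight $\mu(\alpha)=\sum_j\alpha_j\omega_j$. Expansion in base $d+1$ shows that monomials of degree at most $d$ have distinct weights, and that a monomial of lower degree has lower weight. For $m=2$ there are no variables $\zeta_j$, and the only monomial is $1$.

Define the points

$$
P_t=(g_{\lambda_t},\epsilon^{\omega_1t},\dots,\epsilon^{\omega_{m-2}t})\in\mathbb K^{m-1}.
$$

There are $r_e$ monomials of degree at most $e$ in $(g,\zeta)$. Let $\eta_e(P_t)\in\mathbb K^{r_e}$ be the vector of their values at $P_t$. For a finite set of times $A$, let $H_A(e)$ be the rank of $\{\eta_e(P_t):t\in A\}$.

**Lemma 2.** *If $0\le e\le d$ and $H_A(e)<r_e$, then there is a set of modes $S$ such that, with $j=|S|$,*

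$$
H_A(e)\ge r_e-r_{e-j}+\max\{0,\ o_A(S)-r_{e-j-1}\}. \tag{6}
$$

*Proof.* List the monomials $g^k\zeta^\alpha$ of degree at most $e$ by increasing $k$, and for equal $k$ by increasing $\mu(\alpha)$. Retain the first $H_A(e)+1$ of them. Some nonzero combination $f$ of the retained monomials vanishes at all $P_t$, $t\in A$. Let $S$ be the set of modes $i$ for which $f(g_i,\cdot)$ is the zero polynomial. Then

$$
f=\prod_{i\in S}(g-g_i)\sum_\alpha\psi_\alpha(g)\zeta^\alpha .
$$

Since $f\neq 0$, some retained monomial has $k\ge j$. Hence all $r_e-r_{e-j}$ monomials with $k<j$ are retained, and the number of retained monomials with $k\ge j$ is

$$
C=H_A(e)+1-(r_e-r_{e-j})\ge1 .
$$

Let $\kappa_\alpha$ be the number of retained monomials $g^k\zeta^\alpha$ with $k\ge j$, so that $\sum_\alpha\kappa_\alpha=C$. For each $\alpha$, the retained exponents $k$ form an initial segment of $0,1,2,\dots$. Therefore $\deg\psi_\alpha<\kappa_\alpha$, and $\psi_\alpha=0$ if $\kappa_\alpha=0$.

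If $g^k\zeta^\alpha$ is retained and $\mu(\beta)<\mu(\alpha)$, then $|\beta|\le|\alpha|$, so $g^k\zeta^\beta$ is also retained. Thus $\kappa_\alpha$ is nonincreasing in $\mu(\alpha)$. Let $J$ be the number of $\alpha$ with $\kappa_\alpha\ge1$. Then $C-J$ counts the retained monomials with $k\ge j+1$, and so $C-J\le r_{e-j-1}$.

Lemma 1 applies to the times $t\in A$ with $\lambda_t\notin S$. It gives

$$
o_A(S)\le2C-J-1\le(C-1)+r_{e-j-1}.
$$

Together with $C-1\ge0$, this is (6). $\square$

**Summing over degrees.** The bound (6) loses up to $r_{e-j-1}$ in a single degree. The lower degrees make up for this loss.

**Lemma 3.** *For every finite set of times $A$, we have $\sum_{e=0}^dH_A(e)\ge R_d(A)$.*

*Proof.* If $H_A(e)=r_e$ for all $e\le d$, the sum is $M_d\ge R_d(A)$. Otherwise, for each $e$ with $H_A(e)<r_e$, choose a set $S_e$ as in Lemma 2. Let $j$ be the least of the sizes $|S_e|$, and let $e_0$ be the least degree with $|S_{e_0}|=j$. Then

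$$
\begin{aligned}
H_A(e)&\ge r_e-r_{e-j-1} && (e<e_0),\\
H_A(e_0)&\ge r_{e_0}-r_{e_0-j}+o_A(S_{e_0})-r_{e_0-j-1},\\
H_A(e)&\ge r_e-r_{e-j} && (e>e_0).
\end{aligned}
$$

Add these inequalities and use $\sum_{e=0}^{e_0-1}(r_{e-j}-r_{e-j-1})=r_{e_0-j-1}$. The result is

$$
\sum_{e=0}^dH_A(e)\ge M_d-M_{d-j}+o_A(S_{e_0})\ge R_d(A).\qquad\square
$$

**Adding one free coordinate.** We use the defect form of Rado's theorem [12], [10, Section 11.2]. Given finite subsets $E_t$, $t\in\mathcal T$, of a vector space, the largest number of linearly independent vectors that can be chosen with at most one from each $E_t$ is

$$
\min_{A\subset\mathcal T}\Big\{|\mathcal T\setminus A|+\dim\operatorname{span}\bigcup_{t\in A}E_t\Big\}. \tag{7}
$$

**Lemma 4.** *There are distinct numbers $\zeta_1,\dots,\zeta_{m-2}\in(0,1)$ and real numbers $w_t$ such that the vectors*

$$
\nu_d(1,\zeta_1^t,\dots,\zeta_{m-2}^t,w_t,g_{\lambda_t}),\qquad t\in\mathcal T,
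$$

*have rank at least $R_d(\mathcal T)$.*

*Proof.* First take $\zeta_j=\epsilon^{\omega_j}$ and let the $w_t$ be indeterminates. Group the monomials by their power of $w_t$. The vector at time $t$ is then

$$
\sum_{e=0}^dw_t^{d-e}\,\xi_{t,e}\ \in\ \mathbb K^{r_0}[w]\oplus\dots\oplus\mathbb K^{r_d}[w],
$$

where $\xi_{t,e}$ equals $\eta_e(P_t)$ in the $e$-th summand and zero elsewhere.

Put $E_t=\{\xi_{t,0},\dots,\xi_{t,d}\}$. The span of $\bigcup_{t\in A}E_t$ has dimension $\sum_eH_A(e)$. By Lemma 3, the minimum (7) is at least

$$
\min_A\{|\mathcal T\setminus A|+R_d(A)\}\ge R_d(\mathcal T),
$$

where the last inequality follows from (3).

We can therefore choose independent vectors $\xi_{t,e(t)}$ at $R_d(\mathcal T)$ distinct times, and columns on which their determinant is nonzero. By multilinearity, this determinant is the coefficient of $\prod_tw_t^{d-e(t)}$ in the corresponding minor of the full matrix. That minor is thus a nonzero real polynomial in $\epsilon$ and the $w_t$. It remains nonzero at suitable real values with $0<\epsilon<1$. $\square$

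### 3.3 From exponential points to trajectories

We pass to trajectories by two limits. In each we use the fact that a minor which is nonzero in the limit is nonzero near the limit.

**Sliding windows.** For a real sequence $s$, write $s_{[t]}=(s_t,\dots,s_{t+m-1})^T$.

**Lemma 5.** *Let $\gamma_1,\dots,\gamma_N\in\mathbb R^m$ be distinct. There is a real sequence $s$ such that the vectors $\nu_d(s_{[t]},\gamma_{\lambda_t}^Ts_{[t]})$, $t\in\mathcal T$, have rank at least $R_d(\mathcal T)$.*

*Proof.* Let $\sigma$ be the forward shift. Identify $\gamma_i$ with the polynomial of degree less than $m$ for which $\gamma_i^Ts_{[t]}=(\gamma_i(\sigma)s)_t$. Choose a real $\rho\ne0$ such that the numbers $g_i=\gamma_i(\rho)$ are distinct. Take $\zeta_j$ and $w_t$ from Lemma 4, with $w_t=0$ for $t\notin\mathcal T$.

The numbers $\rho_0=\rho$ and $\rho_j=\rho\zeta_j$, $1\le j\le m-2$, are distinct. Let $\pi_0,\dots,\pi_{m-2}$ be their Lagrange polynomials, and let $\pi(z)=\prod_{j=0}^{m-2}(z-\rho_j)$. These $m$ polynomials form a basis of the polynomials of degree less than $m$. Hence the values $(\pi_j(\sigma)s)_t$ and $(\pi(\sigma)s)_t$ are linear coordinates for $s_{[t]}$, and the change of coordinates does not depend on $t$.

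Solve $(\pi(\sigma)\tilde s)_t=\rho^tw_t$ by forward recursion, and put

$$
s_t=\rho^t+\delta\sum_{j=1}^{m-2}\rho_j^t+\delta^2\tilde s_t .
$$

As $\delta\to0$, we have

$$
\begin{aligned}
(\pi_0(\sigma)s)_t&\to\rho^t, & \delta^{-1}(\pi_j(\sigma)s)_t&\to\rho^t\zeta_j^t\quad(j\ge1),\\
\delta^{-2}(\pi(\sigma)s)_t&=\rho^tw_t, & (\gamma_{\lambda_t}(\sigma)s)_t&\to\rho^tg_{\lambda_t}.
\end{aligned}
$$

So, after a common invertible change of coordinates and division of the $t$-th point by $\rho^t$, the points converge to those of Lemma 4. Any sufficiently small $\delta\ne0$ will do. $\square$

**Output feedback.** Next we allow the regressor to contain past outputs.

**Lemma 6.** *Fix $d$, a switching sequence and $\mathcal T$, and let $\phi_0=0$. There are parameters $\Theta$ and an input for which $\operatorname{rank}L_d\ge R_d(\mathcal T)$.*

*Proof.* Let $\theta^0$ be the parameter vector of the pure delay $y_t=u_{t-n_u}$. Choose distinct vectors $\gamma_i$ and set $\theta_i=\theta^0+\delta\gamma_i$. For $\delta\ne0$, an invertible linear map independent of $t$ sends $x_t$ to

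$$
\Big(\phi_t,\ \frac{y_t-\theta^{0T}\phi_t}{\delta}\Big)=\big(\phi_t,\ \gamma_{\lambda_t}^T\phi_t\big).
$$

For a fixed input, $\phi_t$ is a polynomial in $\delta$. At $\delta=0$ and for $t\ge m$, it is a fixed permutation of $(u_{t-m},\dots,u_{t-1})$. Apply Lemma 5, with the entries of the $\gamma_i$ permuted accordingly, and put $u_t=s_{t+m}$. The embedded points on the right have rank at least $R_d(\mathcal T)$ at $\delta=0$, and hence for all small $\delta$. $\square$

**One exceptional set for all experiments.** It remains to make $\mathcal E$ independent of the horizon, the switching and the initial regressor.

*Proof of Theorem 1.* By (4), it suffices to find, for each switching sequence, $\mathcal T$ and $d$, one input with $\operatorname{rank}L_d\ge R_d(\mathcal T)$. A minor of that size is then a nonzero polynomial in the input, and it vanishes only on a null set. There are only countably many choices of switching sequence up to time $t_f$, of $\mathcal T$ and of $d$, so the union of these null sets is null.

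If $n=0$, then $\phi_t=(u_{t-m},\dots,u_{t-1})^T$ for $t\ge m$, and Lemma 5 supplies the input. This proves the last assertion.

For general $n$, let $\mathcal E$ be the set of $\Theta$ for which at least one of the following holds.

(a) Two of the $\theta_i$ coincide.

(b) For some switching sequence, the linear map $(u_0,\dots,u_{m-1})\mapsto\phi_m$, with $\phi_0=0$, is not onto.

(c) For some $d\le\bar d$, some switching sequence and some $\mathcal T\subset\{m,\dots,mNM_d\}$, with $\phi_0=0$, all minors of $L_d$ of size $R_d(\mathcal T)$ vanish identically in the input.

This is a finite union of algebraic sets, and each of them is proper. For (b), the map is a permutation when all $\theta_i$ equal $\theta^0$. For (c), use Lemma 6. Hence $\mathcal E$ is a proper algebraic set.

Let $\Theta\notin\mathcal E$, and consider any $\phi_0$, switching sequence, $\mathcal T$ and $d\le\bar d$. Discard samples until each mode has at most $M_d$. This leaves $R_d(\mathcal T)$ unchanged: the minimum in (3) is at most $M_d$, and any term that changes remains at least $M_d$.

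Split the remaining times into clusters, cutting wherever two consecutive times differ by at least $m$. The samples in a cluster from $t_0$ to $t_1$ are determined by $\phi_{t_0}$, the inputs $u_{t_0},\dots,u_{t_1-1}$ and the modes $\lambda_{t_0},\dots,\lambda_{t_1}$. Since (b) fails, the inputs $u_{t_0-m},\dots,u_{t_0-1}$ can give $\phi_{t_0}$ any value. They do not affect the samples in earlier clusters.

The set of attainable data is therefore the product, over the clusters, of the sets obtained with a free starting regressor. This set does not change if we replace $\phi_0$ by zero, start the first cluster at time $m$, and shorten every gap between clusters to $m$, keeping the modes within each cluster. The shortened experiment has at most $NM_d$ samples and ends by time $mNM_d$. Since (c) fails, some attainable data have rank at least $R_d(\mathcal T)$. $\square$

### 3.4 Identification of the number of modes and the model parameters

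Take $\bar d\ge N$. In degree $N$, formula (5) reads

$$
\dim\ker L_N=\max_{0\le k\le N}\{M_k-\Sigma_k\}. \tag{8}
$$

The term $k=0$ equals one. So the null space is spanned by $p_N$ exactly when $\Sigma_k\ge M_k-1$ for all $k$.

In that case no nonzero form of degree $d<N$ vanishes on the data, because its multiples of degree $N$ would span a space of dimension $M_{N-d}>1$. For $d>N$, the multiples of $p_N$ give $\dim\ker L_d\ge M_{d-N}>1$. Conversely, (2) implies $\operatorname{rank}L_N=M_N-1$.

Formula (5) also tells us which modes remain visible when the test fails. Suppose that $S$ attains the minimum in (3) for $A=\mathcal T$. Then

$$
\dim\ker L_d=M_{d-|S|}-o_{\mathcal T}(S).
$$

The multiples of $\prod_{i\in S}\ell_i^Tz$ that vanish on the other samples form a subspace of $\ker L_d$ of at least this dimension. They are thus the whole null space.

Suppose instead that mode $i$ lies in no minimizing set. By Fubini's theorem, almost every input can be extended by one step to an input for which Theorem 1 holds with horizon $t_f+1$. Append a sample in mode $i$ at that time. This increases $R_d$ by one, so some null vector of the original matrix is nonzero at the new sample. That null vector is not divisible by $\ell_i^Tz$.

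These arguments prove the following result.

**Theorem 2 (Exact condition for identification).** *Let $\bar d\ge N$ and $\Theta\notin\mathcal E$, or let the system be FIR with distinct modes. Fix $\phi_0$ and $t_f$. For almost every input, every switching sequence and every $\mathcal T\subset\{m,\dots,t_f\}$, the following are equivalent.*

1. *The numbers of visits satisfy*
$$
\boxed{\ \Sigma_k\ge\binom{m+k}{k}-1,\qquad k=1,\dots,N.\ } \tag{9}
$$
2. *The null space of $L_N$ is spanned by $p_N$.*
3. *The rank of $L_d$ is $M_d$ for $d<N$, is $M_d-1$ for $d=N$, and is less than $M_d-1$ for $d>N$.*
4. *The rank test (2) returns $N$.*

*Moreover, for each $1\le d\le\bar d$, the form $\ell_i^Tz$ divides every null vector of $L_d$ if and only if $i$ belongs to a set attaining the minimum $R_d(\mathcal T)$.*

Under (9), the parameters are recovered from the null vector by factorization [18] or by differentiation [17]. Since $\phi_t$ can take any value for $t\ge m$, almost every input places each sample on exactly one hyperplane. The gradient of $p_N$ at $x_t$ is then a nonzero multiple of $\ell_{\lambda_t}$, which also gives the mode at every sampling time.

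**Remark 2 (Shortest records).** We have $M_k-1=r_1+\dots+r_k$. A record of the minimum size $M_N-1$ therefore succeeds exactly when $(T_1,\dots,T_N)$ is majorized by $(r_1,\dots,r_N)$. This includes every record of that size whose counts differ by at most one, in whatever order the modes occur.

### 3.5 Persistence of excitation

The recursive identifier of [16, 15] needs a rank condition that is uniform in time. Let $\bar\nu_N$ be $\nu_N$ with the entry $z_K^N$ removed. The condition is that, for some window length $W$ and some $0<\beta_1\le\beta_2$,

$$
\beta_1I\preceq\sum_{t=t_0}^{t_0+W-1}\bar\nu_N(x_t)\bar\nu_N(x_t)^T\preceq\beta_2I\qquad\text{for all }t_0\ge0. \tag{10}
$$

If some mode is absent from a window, then $L_N$ on that window has nullity at least $M_1>1$, and (10) fails. So it is necessary that each mode recur with bounded gaps.

Call a switching sequence *$\tau$-rich* if every $\tau$ consecutive instants satisfy (9). Every sequence with bounded gaps is $\tau$-rich for some $\tau$, since $r_N$ visits to each mode imply (9). The next theorem shows that the necessary condition is also sufficient, for suitable inputs and bounded trajectories.

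**Theorem 3 (Persistently exciting inputs).** *Let $\Theta$ be as in Theorem 2, fix $\tau$, and put $P=(m+1)(\tau+m)$. For almost every input of period $P$, the following holds for every initial regressor and every $\tau$-rich switching sequence. The matrix $L_N$ formed on any $2P$ consecutive instants has rank $M_N-1$. If the trajectory is bounded, then (10) holds with $W=2P$.*

*Proof.* Fix the modes over one period; there are finitely many choices. Divide the period into blocks $0,\dots,m$ of length $\tau+m$. Let $\Delta_k$ be the sum of the squared minors of size $M_N-1$ of the matrix $L_N$ formed on the last $\tau$ instants of block $k$.

The function $\Delta_k$ is a polynomial in the regressor at the start of the period and the inputs in blocks $0,\dots,k$. Theorem 2 holds for every initial regressor. Hence, for any fixed values of the earlier variables, $\Delta_k$ is a nonzero polynomial in the inputs of block $k$.

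Apply the fiber dimension bound for semialgebraic sets [2] one block at a time. The common zero set of $\Delta_0,\dots,\Delta_m$ in $\mathbb R^{m+P}$ has dimension at most $m+P-(m+1)=P-1$. Its projection to the input space $\mathbb R^P$ is therefore a null set.

For an input outside these finitely many null sets, a full period gives rank $M_N-1$, whatever the starting regressor. Every window of length $2P$ contains a full period, which proves the first assertion.

The coefficient of $z_K^N$ in $p_N$ is one. The Gram matrix of $\bar\nu_N$ over a full period is therefore positive definite. It depends continuously on the starting regressor, so compactness gives $\beta_1$ along a bounded trajectory. Boundedness also gives $\beta_2$. $\square$

## 4 Identification of MIMO systems

Consider now $q$ inputs and $p$ outputs, related by

$$
y_t=\Theta_{\lambda_t}^T\phi_t,\qquad\Theta_i\in\mathbb R^{m\times p}.
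$$

The regressor $\phi_t\in\mathbb R^m$ stacks the last $n_u^j\ge1$ values of each input $j$ and the last $n^k\ge0$ values of each output $k$. Every output may depend on the past of every other. Following the projection idea of [18], we form one matrix $L_d^k$ for each output, from the points $(\phi_t,-y_t^k)$.

**Theorem 4 (MIMO systems).** *Theorems 1 and 2 hold for each matrix $L_d^k$, with $\theta_i$ the $k$-th column of $\Theta_i$ and with $\mathcal E$ a proper algebraic subset of $(\mathbb R^{m\times p})^N$. If the regressor contains no past outputs, it suffices that the $k$-th columns of $\Theta_1,\dots,\Theta_N$ be distinct.*

*Proof.* We only need a replacement for the pure delay $\theta^0$. Order the channels stored in the regressor, with the inputs first. Feed each channel after the first with the oldest stored value of the preceding channel. For an input channel, this is a choice of input. For an output channel, it is a choice of one column of a parameter matrix $\Theta^0$. Outputs with $n^k=0$ receive a zero column.

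With these choices, the regressor is a single shift register of length $m$ driven by the first input. For $t\ge m$, it is a fixed permutation of $(u^1_{t-m},\dots,u^1_{t-1})$. In particular, the map in condition (b) is onto when all $\Theta_i$ equal $\Theta^0$, so (b) again defines a proper algebraic set.

The proof of Lemma 6 applies to $\Theta_i=\Theta^0+\delta\Gamma_i$, where the $k$-th columns of the $\Gamma_i$ are distinct and the input chosen at $\delta=0$ is held fixed. If the regressor contains no past outputs, it does not depend on the parameters, and Lemma 5 applies directly. The remaining arguments are unchanged, and we take the union of the exceptional sets over $k$. $\square$

Under (9), each output yields the same partition of the samples into modes. This partition matches the columns found for different outputs. Thus (9) suffices to recover all the matrices $\Theta_i$.

## 5 Examples

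**Example 1 (The intermediate inequalities are needed).** Take $n=2$, $n_u=1$ and $N=3$, the dimensions used in the experiments of [18]. Then $(M_1,M_2,M_3)=(4,10,20)$, and (9) becomes

$$
\Sigma_1\ge3,\qquad\Sigma_2\ge9,\qquad\Sigma_3\ge19 .
$$

For generic parameters and almost every input, the counts $(6,6,7)$ and $(3,6,10)$ succeed in every order of the modes.

Now take the counts $(3,3,T_3)$ with $T_3\ge13$. They meet both numerical requirements of Theorem 1 in [18]: at least $K-1=3$ samples per mode, and at least $M_3-1=19$ in total. Yet (4) gives $\dim\ker L_3\ge10-6=4$, however the points are chosen. Concretely, four independent quadrics pass through the six samples of the two rare modes, and each can be multiplied by $\ell_3^Tz$.

So that theorem fails if general position means generic points on the hyperplanes. If general position is defined as in [14], it is statement 2 of Theorem 2, and (9) decides when it holds.

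**Example 2 (The exceptional set is needed).** Consider the two modes

$$
\begin{aligned}
\lambda_t=1:&\quad y_t=\tfrac12y_{t-1}+u_{t-1}-u_{t-2},\\
\lambda_t=2:&\quad y_t=\tfrac12y_{t-1}+2u_{t-1}-\tfrac12u_{t-2}.
\end{aligned}
$$

They are distinct and stable, and neither has a pole-zero cancellation. Start from rest and alternate between them. Induction gives $y_t=\lambda_tu_{t-1}$ for every input. The quadric $(y_t-u_{t-1})(y_t-2u_{t-1})$ therefore vanishes on all samples, and it is not a multiple of $p_2$. The rank test fails for every input and every record length, although (9) eventually holds. Hence, for $n>0$, distinctness, stability and the absence of cancellations cannot replace the assumption $\Theta\notin\mathcal E$.

## 6 Conclusions

We have computed the rank of the embedded data matrix along one noise-free trajectory of a switched ARX system of known orders. For FIR systems with distinct modes, and for ARX systems outside a proper algebraic set, almost every input attains the largest rank compatible with the numbers of visits, under every switching sequence. For these systems, the general position hypothesis of the algebraic method reduces to the $N$ inequalities (9). Along bounded trajectories, generic inputs of a sufficiently long period are persistently exciting whenever every mode recurs with bounded gaps.

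Two questions remain. For $n>0$, the set $\mathcal E$ is defined by finitely many polynomial conditions, but we do not know whether distinctness and the reachability condition in Section 3.3 alone suffice. We also give no explicit lower bound on the smallest nonzero singular value of $L_N$, which a quantitative treatment of noise would require.
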